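\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ve}{\varepsilon}
\newenvironment{pf}{\par\noindent\textbf{Proof:}}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{\bf Estimation of the mean vector from independent elliptical observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\it Abstract:} Baranchik type estimators of a $p$-dimensional mean with unknown covariance matrix are known to outperform the sample mean when the $N$ observations are jointly elliptical. That model contains no independent sample except the normal one. We prove finite-sample domination in a larger model, which contains the independent samples from all elliptical densities with finite variance. The normal-theory bound $2(p-2)/\{N(N-p+2)\}$ on the shrinkage function fails there, but holds up to a factor that tends to one. In particular, the positive-part James--Stein estimator dominates the sample mean for all these distributions once $p$ and $N-p$ exceed an absolute constant. For all $p\ge3$ and $N\ge p+2$ we give explicit dominating estimators, whose constant is asymptotically optimal as $N-p\to\infty$, uniformly in $p$. We also extend the jointly elliptical theorem, with no loss in the bound, to a class of unknown correlations between observations.

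\vspace{9pt}\noindent{\it Key Words and Phrases:} Baranchik estimator, Elliptically contoured distribution, Independent sampling, James--Stein estimator, Minimax, Robustness.
\end{quotation}

\section{Introduction}
There are two ways to make a normal sample elliptical. One may give the whole data matrix a single elliptically contoured distribution, or draw the observations independently from an elliptical population. In the first model all observations share one random scale, so that heavy tails inflate the whole sample at once. Only the second produces individual outliers, as a random sample from a multivariate $t$ or a contaminated normal law does. The exact robustness theory of Stein estimation with unknown covariance has been developed for the first model.

We study a location model that contains both. Let $N>p\ge3$ and
\begin{equation}\label{model}
Y_i=\theta+\epsilon_i,\qquad \epsilon_i=R_i\Sigma^{1/2}U_i,\qquad 1\le i\le N .
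\end{equation}
Here $\theta\in\mathbb R^p$ and the positive definite matrix $\Sigma$ are unknown. The $U_i$ are independent and uniform on the unit sphere, and are independent of $(R_1,\dots,R_N)$. The radii $R_i>0$ have an arbitrary unknown joint law with finite second moments, normalized by $\sum ER_i^2=Np$. They need not be independent or identically distributed. Put
\[
\bar Y=\frac1N\sum_iY_i,\qquad S=\sum_i(Y_i-\bar Y)(Y_i-\bar Y)',\qquad F=\bar Y'S^{-1}\bar Y .
\]
The matrix $S$ is almost surely nonsingular. The loss is
\begin{equation}\label{loss}
L(\delta;\theta)=N(\delta-\theta)'\Sigma^{-1}(\delta-\theta).
\end{equation}
The sample mean has constant risk $p$, which is the minimax risk in the normal submodel. An estimator is therefore minimax in \eqref{model} exactly when its risk is at most $p$ for all $\theta$, all $\Sigma$ and all laws of the radii. For $r:(0,\infty)\to[0,\infty)$ we consider
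\begin{equation}\label{est}
\delta_r=\Big\{1-\frac{r(F)}{F}\Big\}\bar Y,
\end{equation}
and throughout we write
\[
m=N-p,\qquad n=\min(p,m),\qquad a_0=\frac{2(p-2)}{N(N-p+2)} .
\]

Under normality, $\delta_r$ is minimax if $r$ is non-decreasing and $r\le a_0$ (James and Stein, 1961; Baranchik, 1970; Lin and Tsai, 1973). It is well known that $a_0$ cannot be raised, even for $r(x)=\min(x,a)$ or $r(x)=ax/(x+b)$. Srivastava and Bilodeau (1989) carried the result for constant $r$ to signed scale mixtures of normal laws, with one mixing variable for the whole sample. Theorem 3.1 of Arashi (2012), which is our starting point, does so for non-decreasing $r$. Kubokawa and Srivastava (2001) and Fourdrinier et al.\ (2003) obtained domination results for general jointly elliptical densities. For an unknown scalar scale, see Cellier et al.\ (1989) and Maruyama and Strawderman (2020). None of these models allows independent non-normal observations.

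Outside joint ellipticity, Shinozaki (1984) treated independent coordinates. Fathi et al.\ (2022) studied shrinkage through the Euclidean norm, with bounds that involve Stein kernels or zero-bias couplings of the error law. Wang et al.\ (2014) and Bodnar et al.\ (2019) allow independent samples with unknown covariance, and prove asymptotic results under higher moment conditions. We know of no earlier finite-sample result for \eqref{est} that holds for all elliptical populations.

The aim of this paper is to find how much of the bound $a_0$ survives in \eqref{model}. Theorem 3.1 recovers it up to a factor $1-O(n^{-1/2})$ for a general class of functions $r$. Theorem 3.2 gives explicit constants in every dimension. Theorem 3.3 keeps the exact bound under a class of correlations between the observations, and contains the domination theorem of Arashi (2012). Theorem 3.4 shows that under independent sampling some loss in the bound is unavoidable.

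Several of our tools are borrowed. Conditioning on radii is standard in spherical problems (Brandwein, 1979), and random signs were applied to Hotelling's statistic by Eaton and Efron (1970). The integral \eqref{dirichlet} is of the kind found in the classical potential theory of ellipsoids. Lemma 2.3 rests on the identity of Stein (1981).

\section{Risk Derivations}
By equivariance we take $\Sigma=I$. We condition on the radii and put
\[
e=\sum_i\epsilon_i,\quad X=N\bar Y,\quad T=X'S^{-1}X=N^2F,\quad h(T)=\frac{r(F)}F,\quad v=\frac1p\sum_iR_i^2 .
\]
The conditional risk depends on $\theta$ only through $\lambda=N|\theta|$. We may thus replace $N\theta$ by $\lambda u$, where $u$ is uniform on the unit sphere and independent of the errors. Then $N$ times the conditional risk difference between $\delta_r$ and $\bar Y$ is
\begin{equation}\label{Delta}
\Delta=E\big[h(T)^2|X|^2-2h(T)\,e'X\big],\qquad X=\lambda u+e .
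\end{equation}
Write $s=e'u$ and $\hat Q=1/(u'S^{-1}u)$, and let $E_u$ denote expectation over $u$ alone. For a vector field $\Phi$ that is $C^1$ away from the origin, the divergence theorem gives
\begin{equation}\label{div}
E_u\dv\Phi(\lambda u)=\lambda^{1-p}\frac{d}{d\lambda}\big\{\lambda^{p-1}E_u[u'\Phi(\lambda u)]\big\}.
\end{equation}
The first two lemmas hold for every fixed $e$ and positive definite $S$. Their inequalities are immediate at $\lambda=0$, so the proofs assume $\lambda>0$.

\begin{lem}\label{chord}
\begin{enumerate}
\item[(i)] Let $\lambda>0$, $D=(\lambda^2-|e|^2+s^2)^{1/2}$ and $t=D+s$. For integrable $g$,
\[
E_u\,g(X)=\lambda^{2-p}E_u\big[D^{-1}|t|^{p-1}g(tu)\big],
\]
where the integrand is zero unless $\lambda^2-|e|^2+s^2>0$.
\item[(ii)] If $f\ge0$ is bounded and $T^{p/2}f(T)$ is non-decreasing in $T$, then $E_u[f(T)e'X]\ge0$.
\item[(iii)] For $c>0$, $E_u[s/(T+c)^2]\le0$.
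\end{enumerate}
\end{lem}
\begin{pf}
Almost every point $x$ of the sphere $|x-e|=\lambda$ equals $tu$ for exactly one $u$, namely the vector $\pm x/|x|$ for which $(x-e)'u=D>0$. The cosine of the angle between $u$ and the normal is $D/\lambda$, so the surface element is $\lambda D^{-1}|t|^{p-1}du$. This proves (i).

Apply (i) and symmetrize under $u\mapsto-u$. With $\psi(t)=t|t|^{p-1}f(t^2/\hat Q)$,
\begin{equation}\label{cross}
E_u[f(T)e'X]=\tfrac12\lambda^{2-p}E_u\big[D^{-1}s\{\psi(D+s)-\psi(D-s)\}\big].
\end{equation}
Under the hypothesis of (ii), $\psi$ is non-decreasing on $\mathbb R$, and (ii) follows.

For (iii), let $g(x)=(x'S^{-1}x+c)^{-2}$. By the divergence theorem, $E_u[s\,g(X)]$ is a positive multiple of the derivative at $\alpha=1$ of $\int_{|x|\le\lambda}g(x+\alpha e)\,dx$. The theorem of Anderson (1955) states that such an integral over a symmetric convex set is non-increasing in $\alpha\ge0$ whenever $g\ge0$ is even and has convex upper level sets.
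\end{pf}

\begin{lem}\label{lower}
For every $c>0$,
\[
E_u\frac{e'X}{T+c}\ \ge\ (p-2)\,E_u\frac{s^2}{\lambda^2/\hat Q+e'S^{-1}e+c}.
\]
\end{lem}
\begin{pf}
Put $B=S^{-1}$ and, for $z\ge0$,
\[
K_z=(I+zB)^{-1},\qquad w(z)=(\det K_z)^{1/2}\,e'K_ze,\qquad L(z)=cz+e'(I-K_z)e .
\]
The function $L$ is concave, $L(0)=0$, and $c\le L'\le c+e'Be$. For $\alpha>0$, insert $1/(x'Bx+c)=\alpha\int_0^\infty\exp\{-\alpha z(x'Bx+c)\}dz$ and evaluate the Gaussian integral to get
\[
\int_{\mathbb R^p}\frac{e'x}{x'Bx+c}\exp(-\alpha|x-e|^2)\,dx=\pi^{p/2}\alpha^{1-p/2}\int_0^\infty w(z)\exp\{-\alpha L(z)\}\,dz .
\]
In polar coordinates about $e$, the left side is the Laplace transform in the variable $\lambda^2$ of $\pi^{p/2}\lambda^{p-2}E_u[e'X/(T+c)]/\Gamma(p/2)$. Also, $\alpha^{1-p/2}\exp(-\alpha L)$ is the transform of $(\lambda^2-L)_+^{p/2-2}/\Gamma(p/2-1)$, where $x_+^j=x^j\one\{x>0\}$. Hence
\begin{equation}\label{dirichlet}
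E_u\frac{e'X}{T+c}=\frac{p-2}{2\lambda^2}\int_0^\infty w(z)\Big(1-\frac{L(z)}{\lambda^2}\Big)_+^{p/2-2}dz .
\end{equation}
The substitution $L(z)=\lambda^2\beta$ turns the right side into the integral of the bounded function $w/L'$ against $\frac{p-2}2(1-\beta)^{p/2-2}d\beta$ on $(0,1)$. So both sides are continuous, and \eqref{dirichlet} holds for every $\lambda>0$. The same substitution justifies the limit taken below.

Let $H(b)$ be the right side of \eqref{dirichlet} with $L(z)$ replaced by $bz$. The expression \eqref{dirichlet} is at least $H(b)$ for some $b\in[c,c+e'Be]$. For $p\ge4$ take $b=c+e'Be$. For $p=3$ the exponent is negative, and we take $b=\lambda^2/z_1$, where $L(z_1)=\lambda^2$. Both integrals then run over $(0,z_1)$, on which $L(z)\ge bz$ by concavity.

Now apply \eqref{dirichlet} with $(\eta e,b)$ in place of $(e,c)$, divide by $\eta^2$ and let $\eta\to0$. This gives $H(b)=E_u\dv\Phi(\lambda u)$ for $\Phi(x)=(e'x)e/(x'Bx+b)$. By \eqref{div},
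\[
H(b)=E_u\Big[\frac{s^2}{\lambda^2/\hat Q+b}\Big(p-\frac{2\lambda^2/\hat Q}{\lambda^2/\hat Q+b}\Big)\Big]\ge(p-2)E_u\frac{s^2}{\lambda^2/\hat Q+b},
\]
and the lemma follows from $b\le c+e'Be$.
\end{pf}

The next lemma accounts for the factor $N-p$ in our bounds.

\begin{lem}\label{gauss}
Let $G$ be a $k\times p$ matrix, $k\ge p\ge3$, with independent rows $\mathcal N_p(0,w_iI)$, $w_i>0$. Then $\tilde Q=1/[(G'G)^{-1}]_{11}$ satisfies
\[
E\tilde Q^2\le\frac{k-p+3}{k}\Big(\sum_iw_i\Big)E\tilde Q .
\]
\end{lem}
\begin{pf}
Let $W=\operatorname{diag}(w_i)$ and $q=p-1$. Write $G=(g,H)$, where $H$ has $q$ columns, and put $H^+=(H'H)^{-1}H'$, $P=HH^+$, $M=I-P$ and $b_j=\tr\{(MW)^j\}$. Since $\tilde Q=g'Mg$, we have $E(\tilde Q\mid H)=b_1$ and $E(\tilde Q^2\mid H)=b_1^2+2b_2$.

The matrix $\Phi=MWH$ satisfies $H'\Phi=0$ and
\[
d\Phi=MW\,dH-M\,dH\,H^+WH-(H^+)'\,dH'\,MWH .
\]
Gaussian integration by parts therefore gives
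\[
0=E\sum_{i,j}w_i\frac{\partial\Phi_{ij}}{\partial H_{ij}}=E\big[q\tr(MW^2)-b_1\tr(PW)-\tr(MWPW)\big].
\]
This step is legitimate for two reasons. The matrices $H$ of deficient rank have codimension at least two, so almost every coordinate line avoids them. The derivatives are of order $1+\|H\|\|H^+\|$, which is integrable because $E\|H^+\|^{3/2}<\infty$ for $k>q$.

Now $\tr(MW^2)=b_2+\tr(MWPW)$, $\tr(MWPW)\ge0$ and $\tr(PW)=\tr W-b_1$. Hence $(\tr W)Eb_1\ge E(b_1^2+qb_2)$. Finally, $M$ has rank $k-q$, so
\[
(k-q+2)(b_1^2+qb_2)-k(b_1^2+2b_2)=(q-2)\{(k-q)b_2-b_1^2\}\ge0 .
\]
Taking expectations completes the proof.
\end{pf}

From now on write $\epsilon_i=\sigma_iz_i$, where $z_i=R_iU_i$ and the $\sigma_i$ are fair signs, independent of each other and of everything else. This leaves the law of the errors unchanged. Let $Z$ have rows $z_i'$, and define the following quantities, none of which involves $\sigma$:
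\[
S_0=Z'Z,\quad Q=\frac1{u'S_0^{-1}u},\quad \tau=\frac{\lambda^2}Q,\quad y=Zu,\quad x=\sqrt Q\,ZS_0^{-1}u,\quad \Pi=I-ZS_0^{-1}Z' .
\]
Then $\tr S_0=pv$, $Q\le|y|^2\le pv$, $|x|=1$ and $x'y=\sqrt Q$. The projection $\Pi$ has rank $m$, and $\Pi x=\Pi y=0$.

\begin{lem}\label{Qlem}
Let $\chi\ge0$ be bounded on $(0,pv]$, and put
\begin{equation}\label{kappa}
\kappa=\min\Big\{1,\ \frac{p^2(m+3)}{(p-2)^2N}\Big\}.
\end{equation}
\begin{enumerate}
\item[(i)] If $\chi$ is $C^1$ and non-decreasing, then $E[|y|^2\chi(Q)]\ge vE\chi(Q)$.
\item[(ii)] If $\chi(Q)/Q$ is non-increasing in $Q$, then $E[Q\chi(Q)]\le\kappa vE\chi(Q)$.
\end{enumerate}
\end{lem}
\begin{pf}
Apply \eqref{div} at radius one to the field $w\mapsto\chi(1/w'S_0^{-1}w)S_0w$. The result is
\[
p\,E_u[\chi(Q)(|y|^2-v)]=2E_u[Q\chi'(Q)(|y|^2-Q)],
\]
which proves (i). For $\chi(Q)=Q$ it gives $pvEQ=E[(p-2)Q|y|^2+2Q^2]\ge pEQ^2$.

For a second bound on $EQ^2$, use rotation invariance to fix $u$ as the first coordinate vector. Let $p\eta_i^2$ be new independent $\chi^2_p$ variables, so that $\eta_iz_i\sim\mathcal N_p(0,R_i^2I/p)$. For these rows, the variable $\tilde Q$ of Lemma \ref{gauss} satisfies
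\[
\tilde Q=\min_{\alpha'u=1}\sum_i\eta_i^2(\alpha'z_i)^2,\qquad \frac1{\tilde Q}=\min_{Z'\zeta=u}\sum_i\frac{\zeta_i^2}{\eta_i^2}.
\]
Inserting the minimizers for $\eta_i\equiv1$ gives $E(\tilde Q\mid Z)\le Q$ and $E(1/\tilde Q\mid Z)\le p/\{(p-2)Q\}$. By Jensen's inequality, $E(\tilde Q^2\mid Z)\ge(1-2/p)^2Q^2$. Lemma \ref{gauss} with $k=N$, together with the first bound, now yields $EQ^2\le\kappa vEQ$.

Under the probability measure with density $Q/EQ$, the variables $Q$ and $\chi(Q)/Q$ are oppositely ordered and so have non-positive covariance. Thus $E[Q\chi(Q)]\,EQ\le E\chi(Q)\,EQ^2$, which proves (ii).
\end{pf}

It remains to average over the signs. Let $E_\sigma$, $P_\sigma$ and $\|\cdot\|_k$ denote expectation, probability and the $L^k$ norm over $\sigma$ alone. Put
\[
\xi=x'\sigma,\qquad \rho=\sigma'\Pi\sigma,\qquad \omega=N-\rho-\xi^2=\sigma'(I-\Pi-xx')\sigma\ge0 .
\]
We have $e=Z'\sigma$, $s=y'\sigma$ and $S=S_0-ee'/N$. For almost every $Z$, all sign vectors give $\rho>0$, and $S^{-1}=S_0^{-1}+S_0^{-1}ee'S_0^{-1}/\rho$. Consequently
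\begin{align}
\lambda^2/\hat Q&=\tau(1+\xi^2/\rho),\qquad e'S^{-1}e=N(N-\rho)/\rho,\label{parts}\\
T&=\tau(1+\xi^2/\rho)+2N\sqrt\tau\,\xi/\rho+N(N-\rho)/\rho\label{T1}\\
&=(\sqrt\tau+\xi)^2+\omega+\{\xi(\sqrt\tau+\xi)+\omega\}^2/\rho .\label{T2}
\end{align}
We use two standard moment bounds. A linear form satisfies $E_\sigma(b'\sigma)^{2j}\le(2j-1)!!\,|b|^{2j}$. A polynomial $g$ of degree at most two in $\sigma$ satisfies $\|g\|_k\le(k-1)\|g\|_2$ for $k\ge2$ (Bonami, 1970).

\begin{lem}\label{signs}
Let $m\ge2$, $c>0$ and
\begin{equation}\label{gamma}
\ell=\frac{m(m-1)}{m+1},\qquad \gamma=\frac{\ell^2}{\ell^2+5m+10},\qquad c_1=\frac{(p+2)N}{m+3}.
\end{equation}
Then
\[
E_\sigma\frac{s^2}{\lambda^2/\hat Q+e'S^{-1}e+c}\ \ge\ \frac{\gamma|y|^2}{\tau+c+c_1}.
\]
\end{lem}
\begin{pf}
Let $\alpha_i=y_i^2/|y|^2$, $\vartheta=\sum\alpha_i\Pi_{ii}$ and $k=m-2\vartheta$. Since $\Pi y=0$, we have $\alpha_i+\Pi_{ii}\le1$, and so
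\[
(m+1)^2\alpha_i\Pi_{ii}\le(m^2\alpha_i+\Pi_{ii})(\Pi_{ii}+\alpha_i)\le m^2\alpha_i+\Pi_{ii}.
\]
Summing gives $\vartheta\le m/(m+1)$, that is, $k\ge\ell$.

A fair sign has cumulants $1,-2,16$ of orders $2,4,6$. Write $\rho+\xi^2=\sigma'M\sigma$ with $M=\Pi+xx'$, so that $\Pi M=\Pi$ and $My=\sqrt Q\,x$. Expanding moments in cumulants gives $E_\sigma[s^2\rho]=k|y|^2$ and
\[
E_\sigma[s^2\rho(\rho+\xi^2)]=m(m+3)|y|^2+2mQ-2\sum_id_i+16\sum_iy_i^2\Pi_{ii}M_{ii},
\]
where
\[
d_i=my_i^2M_{ii}+(m+1)y_i^2\Pi_{ii}+\Pi_{ii}\big(|y|^2M_{ii}+4\sqrt Q\,x_iy_i+4y_i^2\big).
\]
The last bracket is at least $(\sqrt Q\,x_i+2y_i)^2$, and $\Pi_{ii}\le M_{ii}\le1$. Hence
\[
E_\sigma[s^2\rho(\rho+\xi^2)]\le\{m(m+5)+(14-4m)\vartheta\}|y|^2\le(k^2+5m+10)|y|^2,
\]
where the last step uses $14\vartheta-4\vartheta^2\le10$ on $[0,1]$. The Cauchy--Schwarz inequality gives $E_\sigma[s^2\rho^2]\ge k^2|y|^2$, so $E_\sigma[s^2\rho(N-\rho)]\le k(N-k)|y|^2$.

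Let $\Gamma$ be the denominator on the left side of the lemma. By \eqref{parts}, $\rho^2\Gamma\le(\tau+c)\rho(\rho+\xi^2)+N\rho(N-\rho)$. Therefore
\[
E_\sigma\frac{s^2}\Gamma\ge\frac{(E_\sigma[s^2\rho])^2}{E_\sigma[s^2\rho^2\Gamma]}\ge\frac{|y|^2}{(\tau+c)\{1+(5m+10)/k^2\}+N(N-k)/k}.
\]
The right side increases with $k$, so we may replace $k$ by $\ell$. Finally $\gamma N(N-\ell)/\ell\le c_1$, because $N-\ell\le p+2$ and $\ell(m+3)\le\ell^2+5m$.
\end{pf}

In the next lemma and in Theorem 3.1, $C$ denotes absolute constants, and
\[
\ve=n^{-1/2},\quad t_0=\frac{pN}m,\quad \bar T=\tau+t_0,\quad \Lambda=\frac{\bar T}{\max(T,1)},\quad \G=\{|\rho-m|\le n/2\}.
\]
Note that $N/(mp)\le2\ve^2$ and $p\le t_0\le2p^2$. The event $\G$ does not depend on $u$.

\begin{lem}\label{conc}
Uniformly in $Z$, $u$ and $\lambda$, we have $P_\sigma(\G^c)\le C\ve^8$ and $\|\Lambda-1\|_4\le C\ve$.
\end{lem}
\begin{pf}
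For a projection $P$ of rank $j$, the form $\sigma'P\sigma$ has mean $j$ and variance at most $2j$, so $\|\sigma'P\sigma-j\|_k\le k\sqrt{2j}$. Using both $\Pi$ and $I-\Pi$, we get $\|\rho-m\|_8\le C\sqrt n$, which gives the first claim. With $k=32$ we get $P_\sigma\{\omega<(p-1)/2\}\le Cp^{-16}$.

Put $\beta=\sqrt\tau+\xi$. By the Cauchy--Schwarz inequality, $\omega^2\le(\rho+\xi^2)\{(\xi\beta+\omega)^2/\rho+\beta^2\}$. So \eqref{T2} gives
\[
T\ge\omega+\frac{\omega^2}{\rho+\xi^2}=\frac{N\omega}{\rho+\xi^2},
\]
and it also gives $\tau\le2T+2\xi^2$. Hence
\[
\Lambda\le2+2\xi^2+3(\rho+\xi^2)/m+2p^2\,\one\{\omega<(p-1)/2\},
\]
and $\|\Lambda\|_8\le C$.

By \eqref{T1}, $\rho(T-\bar T)=\tau\xi^2+2N\sqrt\tau\,\xi+N^2(m-\rho)/m$. On $\G$ we have $\rho\ge m/2$, and therefore
\[
|T-\bar T|/\bar T\le2\ve^2\xi^2+3\ve|\xi|+4\ve^2|\rho-m| .
\]
The right side has $L^8$ norm at most $C\ve$. Since $|\Lambda-1|\le\Lambda|T-\bar T|/\bar T$, H\"older's inequality gives $\|(\Lambda-1)\one_\G\|_4\le C\ve$. Lastly, $\|(\Lambda-1)\one_{\G^c}\|_4\le\|\Lambda-1\|_8P_\sigma(\G^c)^{1/8}\le C\ve$.
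\end{pf}

\section{Main Results}
We first give sufficient conditions for minimaxity, then a necessary condition, and finally an example.

\begin{thm}\label{main}
There is an absolute constant $C_0$ with the following property. Assume the model \eqref{model} and the loss \eqref{loss}, and let $r\not\equiv0$ satisfy
\begin{enumerate}
\item[(i)] $r(x)$ is non-decreasing and $r(x)/x$ is non-increasing,
\item[(ii)] $r(x)\le x$ and $\displaystyle r(x)\le\Big(1-\frac{C_0}{\sqrt{\min(p,N-p)}}\Big)\frac{2(p-2)}{N(N-p+2)}$.
\end{enumerate}
Then $\delta_r$ is minimax. Its risk is strictly smaller than that of $\bar Y$ for every $\theta$, every $\Sigma$ and every law of the radii.
\end{thm}
\begin{pf}
It suffices to show $\Delta<0$ for all values of the radii. We shall choose $C_0\ge2$. As $r\not\equiv0$, we have $C_0\ve<1$, and so $p>4$. The function $h$ is non-increasing and at most one. The function $Th(T)$ is non-decreasing and at most $A=2t_0(1-C_0\ve)$. With $\bar h=h(\bar T)$, it follows that $0<\bar h\le A/\bar T$ and
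\begin{equation}\label{ratio}
\min(1,\bar T/T)\le h(T)/\bar h\le\max(1,\bar T/T).
\end{equation}
Put $J=NQ/(mv)$, so that $t_0\lambda^2=pvJ\tau$.

\smallskip\noindent{\it The quadratic term.} On $\{T>1\}$, \eqref{ratio} gives $h^2\le(A\bar h/\bar T)\max(1,\Lambda)^2$. On $\{T\le1\}$ we use $h\le1$ and $|X|^2\le pvT$ to get $h^2|X|^2\le pv\bar T\bar h\le v\bar h\Lambda^2$. Moreover $E_\sigma|X|^2=\lambda^2+pv$ and $\||X|^2\|_2\le C(\lambda^2+pv)$. Lemma \ref{conc} and the Cauchy--Schwarz inequality give
\begin{equation}\label{quad}
E_\sigma[h^2|X|^2]\le pv\bar h\Big\{2(1-C_0\ve)(1+C\ve)\frac{J\tau+t_0}{\bar T}+C\ve\Big\}.
\end{equation}

\smallskip\noindent{\it The cross term.} Let $f(T)=h(T)(1-1/T)_+$. Lemma \ref{chord}(ii) applies both to $h$ and to $h-f=h\min(1,1/T)$. Using it for $h$ on $\G^c$ and for $h-f$ on $\G$, we obtain
\begin{equation}\label{cut}
E[h\,e'X]\ge E\big[\one_\G f(T)(|e|^2+\lambda s)\big].
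\end{equation}
By \eqref{ratio}, $f(T)\ge\bar h(1-|\Lambda-1|-\Lambda/p)$. Since $E_\sigma|e|^2=pv$ and $\||e|^2\|_2\le\sqrt3\,pv$, Lemma \ref{conc} gives
\begin{equation}\label{even}
E_\sigma[\one_\G f(T)|e|^2]\ge pv\bar h(1-C\ve).
\end{equation}

Let $T^-$ and $\Lambda^-$ be the values of $T$ and $\Lambda$ at $-\sigma$. The function $f$ is locally Lipschitz, vanishes on $[0,1]$, and satisfies $|f'(t)|\le h(t)/t$ almost everywhere. On $\G$, \eqref{T1} gives $|T-T^-|\le8(N/m)\sqrt\tau|\xi|$. Hence, on $\G$,
\[
|f(T)-f(T^-)|\le\frac{8N\sqrt\tau\,|\xi|}{m\bar T}\,\bar h\max(1,\Lambda,\Lambda^-)^2 .
\]
The map $\sigma\mapsto-\sigma$ preserves $\G$ and changes the sign of $s$. Also $\lambda=\sqrt{Q\tau}$ and $\|s\xi\|_2\le\sqrt{3pv}$. Therefore
\begin{equation}\label{odd}
\big|E_\sigma[\one_\G f(T)\lambda s]\big|\le C\bar h\,\frac\tau{\bar T}\,\frac Nm\sqrt{pvQ}
=Cpv\bar h\,\frac\tau{\bar T}\sqrt{\frac{NJ}{mp}}\le C\ve\,pv\bar h\Big(1+\frac{J\tau}{\bar T}\Big).
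\end{equation}

\smallskip\noindent{\it Averaging over $Z$ and $u$.} Regard $\chi=\bar h\tau/\bar T$ as a function of $Q$. Since $\tau\chi=(\tau/\bar T)^2\,\bar Th(\bar T)$ is non-decreasing in $\tau=\lambda^2/Q$, Lemma \ref{Qlem}(ii) applies. It gives $E[J\chi]\le(N\kappa/m)E\chi\le(1+C\ve)E\chi$. Combining this with \eqref{quad}--\eqref{odd} and $\tau+t_0=\bar T$, we find
\[
\Delta\le2pv\,(C-C_0)\,\ve\,E\bar h,
\]
where $C$ does not depend on $C_0$. Any $C_0>\max(C,2)$ has the required property.
\end{pf}

The choice $r(x)=\min(x,a_0/2)$ gives the following.

\begin{cor}
If $\min(p,N-p)\ge4C_0^2$, the positive-part James--Stein estimator
\[
\Big\{1-\frac{p-2}{N(N-p+2)\,\bar Y'S^{-1}\bar Y}\Big\}_+\bar Y
\]
has smaller risk than $\bar Y$ under every distribution in \eqref{model}.
\end{cor}

For estimators of the type of Alam and Thompson (1969), we can treat every dimension with explicit constants.

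\begin{thm}\label{explicit}
Assume the model \eqref{model} with $p\ge3$ and $N\ge p+2$, and let $\kappa$ and $\gamma$ be given by \eqref{kappa} and \eqref{gamma}. If
\[
0<a\le\frac{2(p-2)\gamma}{N^2\kappa}\qquad\text{and}\qquad b\ge\frac{2(p+1)}{N(N-p+3)}+\frac{21}{N^2},
\]
then $\{1-a/(F+b)\}\bar Y$ is minimax. Its risk is strictly smaller than that of $\bar Y$ for every $\theta$, every $\Sigma$ and every law of the radii.
\end{thm}
\begin{pf}
Here $h(T)=A/(T+c)$ with $A=N^2a$ and $c=N^2b\ge29$. Lemmas \ref{lower}, \ref{signs} and \ref{Qlem}(i), applied in this order, give
\begin{equation}\label{gain}
E[h\,e'X]\ge A(p-2)\gamma v\,E\frac1{\tau+c+c_1}.
\end{equation}
By Lemma \ref{chord}(iii) and then \eqref{T2},
\[
E[h^2|X|^2]\le A^2E\frac{\lambda^2+|e|^2}{\{(\sqrt\tau+\xi)^2+c\}^2}.
\]
Let $\alpha=\tau+c+\xi^2$ and $w=4\tau\xi^2/\alpha^2$. Then $w\le\xi^2/(\xi^2+c)$, so $1/(1-w)\le1+\xi^2/c$. The average of $\{(\sqrt\tau+\xi)^2+c\}^{-2}$ over $\pm\sigma$ equals
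\[
\frac1{\alpha^2}\Big\{1+\frac w{1-w}+\frac{2w}{(1-w)^2}\Big\}\le\frac1{(\tau+c)^2}\Big\{1+\frac{4\tau\,\Xi}{(\tau+c)^2}\Big\},\qquad \Xi=3\xi^2+\frac{5\xi^4}c+\frac{2\xi^6}{c^2}.
\]
The moment bound for linear forms and H\"older's inequality give
\[
E_\sigma\Xi\le3+\frac{15}c+\frac{30}{c^2}\le\frac{15}4,\qquad E_\sigma[|e|^2\Xi]\le pv\Big(9+\frac{75}c+\frac{210}{c^2}\Big)\le12pv .
\]
Since $|e|^2$ is even in $\sigma$ and $4\tau/(\tau+c)^2\le1/c$, we obtain
\[
E[h^2|X|^2]\le A^2E\Big[Q\,\frac{\tau(\tau+c+15)}{(\tau+c)^3}+\frac{pv(1+12/c)}{(\tau+c)^2}\Big].
\]
The function $\tau^2(\tau+c+15)/(\tau+c)^3$ is non-decreasing in $\tau$ for $c\ge15/2$. So Lemma \ref{Qlem}(ii) applies to the first term, and
\begin{equation}\label{cost}
E[h^2|X|^2]\le A^2\kappa v\,E\frac{\tau+c_2}{(\tau+c)^2},\qquad c_2=15+\frac p\kappa\Big(1+\frac{12}c\Big).
\end{equation}
Now $p/\kappa\le pN/(m+3)\le c/2$, so $c_2\le21+pN/(m+3)$ and $c_1+c_2\le c$. It follows that $(\tau+c_2)(\tau+c+c_1)<(\tau+c)^2$. As $A\kappa\le2(p-2)\gamma$, \eqref{gain} and \eqref{cost} give $\Delta<0$.
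\end{pf}

The largest $a$ allowed by Theorem \ref{explicit} satisfies
\[
\frac a{a_0}=\gamma\max\Big\{1-\frac{p-2}N,\ \Big(1-\frac2p\Big)^2\frac{m+2}{m+3}\Big\}=1-O\Big(\frac1m+\min\Big\{\frac pN,\frac1p\Big\}\Big).
\]
This tends to one as $N-p\to\infty$, uniformly in $p\ge3$. Normal samples belong to \eqref{model} and exclude $a>a_0$, so the upper bounds on $r$ in both theorems are asymptotically the best possible. By convexity of the loss, mixtures of the estimators in Theorem \ref{explicit} are minimax as well.

Lemma \ref{gauss} also yields an extension of the jointly elliptical theorem with no loss in the bound or in the class of functions $r$.

\begin{thm}\label{corr}
Let $N>p\ge3$. In place of \eqref{model}, let the matrix with rows $\epsilon_i'$ be $V^{1/2}G\Sigma^{1/2}$. Assume that $G$ is spherically distributed in $\mathbb R^{Np}$, with unit variances and no atom at zero. Assume that the unknown positive definite $N\times N$ matrix $V$ has all row sums equal to one and $\tr V\le N$. If $r$ is non-decreasing and $0\le r\le a_0$, then the risk of $\delta_r$ is at most $p$, the risk of $\bar Y$.
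\end{thm}

The jointly elliptical model is the case $V=I$. The trace condition says that the off-diagonal entries of $V$ have a non-negative sum. Examples are clusters of equal size with a common non-negative correlation, and circular stationary series with non-negative autocorrelations.

\medskip
\begin{pf}
Take $\Sigma=I$ and condition on $\|G\|$; formula \eqref{Delta} remains valid. After an orthogonal transformation of the rows, $e=\sqrt N g_0$ and $S=G_1'WG_1$. Here $g_0'$ is the first row of $G$, $G_1$ consists of the other rows, and $W$ is diagonal with $\tr W\le N-1$.

Write $G_1=OS_1^{1/2}$ with $S_1=G_1'G_1$. The matrix $O$ is a uniform orthonormal frame, independent of $(g_0,S_1)$. Thus $T=T_1/q$, where $T_1=X'S_1^{-1}X$, and $q$ is independent of $(u,g_0,S_1)$ with the law of $1/[(O'WO)^{-1}]_{11}$. The same decomposition for Gaussian $G_1$ shows that $\tilde Q$ in Lemma \ref{gauss}, with $k=N-1$, is the product of $q$ and an independent $\chi^2_m$ variable. That lemma therefore gives $Eq^2\le Eq$.

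Put $A=N^2a_0$, $\phi(t)=th(t)$ and $\tilde\phi(t)=E[q\phi(t/q)]$. Since $\phi(t/q)$ is non-increasing in $q$, the covariance argument of Lemma \ref{Qlem} gives $E[q^2\phi(t/q)^2]\le A\,E[q^2\phi(t/q)]\le A\tilde\phi(t)$. Hence
\begin{equation}\label{lin}
\Delta\le E\big[\tilde\phi(T_1)\{A|X|^2/T_1^2-2e'X/T_1\}\big].
\end{equation}
We show that the right side is non-positive for every bounded non-decreasing $\tilde\phi\ge0$. The integrand is $O(1+|X|^{-2})$, and this is uniformly integrable in $\lambda$ because $e$ has a bounded density. By approximation we may assume that $\lambda>0$ and that $\tilde\phi$ is smooth and constant near $0$ and $\infty$.

Apply Lemma \ref{chord}(i) with $S_1$ in place of $S$, rotate $u$ to the first axis, and condition on the last $p-1$ columns of $G$. Then $D$ is fixed, $s=\sqrt Ng$ and $\hat Q=|\zeta|^2$, where $(g,\zeta)$ is spherically distributed in $\mathbb R\times\mathbb R^m$. Up to the factor $\lambda^{2-p}/D$, the integrand is the inner product of $(g,\zeta)$ with the locally Lipschitz field
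\[
|t|^{p-3}\hat Q\,\tilde\phi(t^2/\hat Q)\,\big(-2\sqrt N\,t,\ A\zeta\big),\qquad t=D+\sqrt Ng .
\]
Its divergence is
\[
|t|^{p-3}\hat Q\big[\{A(m+2)-2N(p-2)\}\tilde\phi-(2A+4N)(t^2/\hat Q)\tilde\phi'\big]\le0 .
\]
So its flux through every sphere about the origin is non-positive, and \eqref{lin} gives $\Delta\le0$.
\end{pf}

For independent samples, in contrast, the bound $a_0$ fails.

\begin{thm}\label{nec}
Fix $p\ge3$. In \eqref{model}, let the $R_i$ be independent copies of a fixed bounded variable $R$, and put $k=ER^4/\{p(p+2)\}$. There is a sequence $\eta_N\to0$ with the following property. If $r(x)\to a>0$ and $xr'(x)\to0$ as $x\to\infty$, and the risk of $\delta_r$ is at most $p$ for all $\theta$, then
\[
a\le\frac{2(p-2)}{N\{N-p+2+(1-k)(p-1)+\eta_N\}} .
\]
\end{thm}
\begin{pf}
First fix $N$ and put $A=N^2a$. The variables $e$ and $\hat Q$ are bounded. So, as $\lambda\to\infty$, we have uniformly $D/\lambda\to1$, $(D\pm s)/\lambda\to1$ and $(D\pm s)^2/\hat Q\to\infty$. Lemma \ref{chord}(i), formula \eqref{cross} and the mean value theorem give
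\[
\lambda^2\Delta\to A^2E\hat Q^2-2A(p-2)E[\hat Qs^2].
\]
Thus $A\le2(p-2)E[\hat Qs^2]/E\hat Q^2$ is necessary.

To expand this ratio as $N\to\infty$, take $u$ to be the first axis and write the error matrix as $(g,H)$. Then $s=\sum g_i$ and $\hat Q=|g|^2-B$. Here $B=g'Pg$, and $P$ projects on the span of the vector of ones and the columns of $H$. Given $H$ and the $|g_i|$, the signs of the $g_i$ are independent and fair. Hence $E[|g|^2s^2]=E|g|^4$. For the same reason, each moment of $B$ and of $s/\sqrt N$ is bounded in $N$, since $P$ has rank $p$ and the $g_i$ are bounded.

We have $Eg_i^2=1$ and $E[g_i^2H_{ij}^2]=k$. By the law of large numbers and the central limit theorem, $(|g|^2/N,\ s^2/N,\ B)$ converges in law to $(1,\ \chi^2_1,\ \chi^2_1+k\chi^2_{p-1})$, with $\chi^2_1$ and $\chi^2_{p-1}$ independent. It follows that
\[
E[\hat Qs^2]-E\hat Q^2=E[2|g|^2B-Bs^2-B^2]=N\{k(p-1)-1+o(1)\}
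\]
and $E\hat Q^2=N^2\{1+o(1)\}$. The ratio is therefore $N/\{N+1-k(p-1)+o(1)\}$, which is the assertion.
\end{pf}

The uniform distribution on a solid ellipsoid has $k=(p+2)/(p+4)<1$. So, for each $p\ge3$ and all large $N$, none of the functions $a_0$, $\min(x,a_0)$ and $a_0x/(x+b)$ gives a minimax estimator in \eqref{model}. For fixed $p$, the relative loss of order $1/N$ in Theorem \ref{explicit} is thus of the right order.

As an example, take $p=10$ and $N=100$. Then $N^2a_0\approx17.39$, while Theorem \ref{explicit} allows $N^2a\le15.1$ and $N^2b\ge44.7$. Hence
\[
\Big\{1-\frac{15}{10^4\,\bar Y'S^{-1}\bar Y+45}\Big\}\bar Y
\]
outperforms the mean of $100$ independent observations from any ten-dimensional elliptical density with finite variance. This includes every multivariate $t$ law with more than two degrees of freedom.

\section{Conclusions}
Stein domination with an unknown covariance matrix does not require the observations to share one elliptical law. It holds when each observation has its own radius, whatever the joint law of the radii, and it needs only second moments. The normal-theory bound is not exactly robust in this model, but it is asymptotically robust as $N-p\to\infty$.

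Some gaps remain. We have not computed the constant $C_0$, so the James--Stein positive-part estimator is covered only for large $p$ and $N-p$. Theorem \ref{main} requires $r(x)/x$ to be non-increasing and at most one, which excludes the untruncated James--Stein estimator. Theorem \ref{explicit} omits $N=p+1$. The exact minimaxity bound in \eqref{model} for given $N$ and $p$ is also open.

\section*{References}
\begingroup
\parindent=0pt\parskip=3pt
\newcommand{\rf}{\par\hangindent=25pt}

\rf Alam, K. and Thompson, J. R. (1969). Locally averaged risk. {\em Ann. Inst. Statist. Math.}, {\bf21}, 457--469.

\rf Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\em Proc. Amer. Math. Soc.}, {\bf6}, 170--176.

\rf Arashi, M. (2012). Estimation of mean vector in elliptical models. arXiv:1203.1125.

\rf Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. {\em Ann. Math. Statist.}, {\bf41}, 642--645.

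\rf Bodnar, T., Okhrin, O. and Parolya, N. (2019). Optimal shrinkage estimator for high-dimensional mean vector. {\em J. Mult. Anal.}, {\bf170}, 63--79.

\rf Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. {\em Ann. Inst. Fourier}, {\bf20}, 335--402.

\rf Brandwein, A. C. (1979). Minimax estimation of the mean of spherically symmetric distributions under general quadratic loss. {\em J. Mult. Anal.}, {\bf9}, 579--588.

\rf Cellier, D., Fourdrinier, D. and Robert, C. (1989). Robust shrinkage estimators of the location parameter for elliptically symmetric distributions. {\em J. Mult. Anal.}, {\bf29}, 39--52.

\rf Eaton, M. L. and Efron, B. (1970). Hotelling's $T^2$ test under symmetry conditions. {\em J. Amer. Statist. Assoc.}, {\bf65}, 702--711.

\rf Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. {\em Ann. Statist.}, {\bf50}; arXiv:2004.01378.

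\rf Fourdrinier, D., Strawderman, W. E. and Wells, M. T. (2003). Robust shrinkage estimation for elliptically symmetric distributions with unknown covariance matrix. {\em J. Mult. Anal.}, {\bf85}, 24--39.

\rf James, W. and Stein, C. (1961). Estimation with quadratic loss. {\em Proc. Fourth Berkeley Symp. Math. Statist. Prob.}, {\bf1}, 361--379.

\rf Kubokawa, T. and Srivastava, M. S. (2001). Robust improvement in estimation of a mean matrix in an elliptically contoured distribution. {\em J. Mult. Anal.}, {\bf76}, 138--152.

\rf Lin, P.-E. and Tsai, H.-L. (1973). Generalized Bayes minimax estimators of the multivariate normal mean with unknown covariance matrix. {\em Ann. Statist.}, {\bf1}, 142--145.

\rf Maruyama, Y. and Strawderman, W. E. (2020). Admissible Bayes equivariant estimation of location vectors for spherically symmetric distributions with unknown scale. {\em Ann. Statist.}, {\bf48}, 1052--1071.

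\rf Shinozaki, N. (1984). Simultaneous estimation of location parameters under quadratic loss. {\em Ann. Statist.}, {\bf12}, 322--335.

\rf Srivastava, M. S. and Bilodeau, M. (1989). Stein estimation under elliptical distributions. {\em J. Mult. Anal.}, {\bf28}, 247--259.

\rf Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\em Ann. Statist.}, {\bf9}, 1135--1151.

\rf Wang, C., Tong, T., Cao, L. and Miao, B. (2014). Non-parametric shrinkage mean estimation for quadratic loss functions with unknown covariance matrices. {\em J. Mult. Anal.}, {\bf125}, 222--232.
\par
\endgroup
\end{document}
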